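# Continuous versus Finite-Level Transmission Power Scheduling for Networked Control Systems under DoS Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless sensor in a control loop saves energy by adapting its transmission power, but a radio offers only finitely many power levels. This paper determines how much continuous power scheduling can improve on the best scheduler with $K$ nonzero levels. We use the co-design model of Wang, Gao and Hirche, with bounded i.i.d. denial-of-service (DoS) attacks. The levels may be tailored to the plant, and all constants depend only on the channel. Over an undiscounted horizon $T$, the worst-case cost ratio has order $T^{1/(2K-1)}$ for each fixed $K$, and a constant ratio takes $\Theta(\log T)$ levels. Over an infinite horizon with discount factor $\gamma\ge1/2$, the worst-case ratio has the order of the $(K-1)$-fold iterated logarithm of $1/(1-\gamma)$, provided that the initial covariance does not exceed the noise covariance. A constant ratio then takes $\ln^*\frac1{1-\gamma}+O(1)$ levels, and this number doubles for arbitrary initial covariances. The upper bounds hold for plants of every order, and the lower bounds hold for all nonlinear controllers and state-based schedulers. Finally, an example shows that two levels can outperform the continuous-valued greedy scheduler by an unbounded factor.

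## I. Introduction

In a networked control system, a battery-powered sensor reports to a remote controller over a wireless link. A DoS attacker adds interference to this link and causes packet losses [2], [3]. The sensor can respond by raising its power, so regulation performance must be traded against energy.

Power schedulers are designed in two ways. Some choose from a finite set of levels [3], [4], while others choose from an interval [1], [5]. Wang, Gao and Hirche [1] co-design the controller and a continuous-valued scheduler under DoS attack, and they present the continuous range as an advantage over finite level sets. They obtain a dynamic program, a greedy approximation and an upper bound on the discounted cost. They do not quantify the advantage.

The closest works that cover both kinds of power set are [6], [7]. For scalar sources, they show that the optimal power is monotone in the size of the error, so that finitely many levels lead to threshold rules. These results describe the optimum for a given power set. Numerical comparisons with constant power appear in [8]. For spectral efficiency, [9] observes numerically that a few levels come close to continuous adaptation. We know of no earlier worst-case bound on the cost of finitely many levels in this control problem.

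In this work, we prove such bounds for the model of [1]. The contributions are as follows.

1. For an undiscounted horizon $T$, the worst-case ratio between the $K$-level optimum and the continuous optimum lies between $cT^{1/(2K-1)}/K$ and $CT^{1/(2K-1)}$.
2. For an infinite horizon with $\gamma\ge1/2$, the worst-case ratio is an iterated logarithm of $1/(1-\gamma)$, up to constants independent of $K$. The logarithm is iterated $K-1$ times when the initial covariance is at most the noise covariance. Without this condition, and for $K\ge3$, it is iterated $\lfloor(K-1)/2\rfloor$ times.
3. On a family of scalar plants with $\gamma\to1$, the greedy scheduler of [1] loses a factor of order at least $1/(1-\gamma)$. The upper bound of [1] is loose there by a factor of order at least $1/(1-\gamma)^2$.

Our schedulers raise the power as a deadline approaches, an idea familiar from processor speed scaling [10]. They spend exponentially more power on exponentially rarer failures. This device produces towers of exponentials in feedback coding; see Gallager and Nakiboğlu [11], who credit Zigangirov. The new steps are a reduction of arbitrary plants and policies to deadline schedules, and the matching lower bounds on the number of levels.

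Section II gives the model and four lemmas. Sections III and IV treat the finite- and infinite-horizon cases. Section V examines the schedulers of [1] on an example, and Section VI concludes.

**Notations.** Write $x_+=\max\{x,0\}$ and $\|x\|_M^2=x^\top Mx$. For $x\ge1$, define
$$\ln_0x=x,\qquad \ln_{i+1}x=\max\{1,\ln(\ln_ix)\},$$
and let $\ln^*x$ be the least $i$ with $\ln_ix=1$. The function $\ln_ix$ is nondecreasing in $x$ and nonincreasing in $i$, and $\ln_i(\mu x)\le\mu\ln_ix$ for $\mu\ge1$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the channel parameters $\alpha,\sigma^2,a_{\max},p_{\max}$ introduced below.

## II. Preliminaries

### A. System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,$$
where $x_0\sim\mathcal N(\bar x_0,X_0)$ and the noises $w_k\sim\mathcal N(0,W)$ are independent. The weights satisfy $Q,Q_T\succeq0$ and $R\succ0$. The pair $(A,B)$ is controllable and $(A,Q^{1/2})$ is detectable.

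### B. Network model

The attack energies $a_k\in[0,a_{\max}]$ are i.i.d. and independent of $x_0$ and the noise. In slot $k$, the sensor sends $x_k$ with power $p_k\in[0,p_{\max}]$. As in [1], [2], the packet is lost with probability
$$q(p_k,a_k)=2Q_f\Big(\sqrt{\alpha p_k/(a_k+\sigma^2)}\Big),$$
where $Q_f$ is the standard normal tail function and $\alpha,\sigma^2,p_{\max}>0$. We realize the delivery indicator as $\delta_k=\mathbf 1\{U_k>q(p_k,a_k)\}$, with independent uniform variables $U_k\in[0,1]$. We call $(a_k,U_k)_{k\ge0}$ the *channel variables*.

The scheduler chooses $p_k$ from $\{x_{0:k},\delta_{0:k-1},a_{0:k}\}$. The controller chooses $u_k$ from $\delta_{0:k-1}$, $a_{0:k}$ and the states delivered in slots before $k$. A *policy* is any pair of measurable rules of this form.

**Problem 1** (Finite horizon). Minimize
$$\Psi=\mathbf E\Big[\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2+\lambda p_k\big)+\|x_T\|_{Q_T}^2\Big].$$

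**Problem 2** (Infinite horizon). For $\gamma\in[1/2,1)$, minimize
$$\Psi=\mathbf E\Big[\sum_{k=0}^{\infty}\gamma^k\big(\|x_k\|_Q^2+\|u_k\|_R^2+\lambda p_k\big)\Big].$$

An *instance* consists of a plant of any order, the weights, the multiplier $\lambda>0$ and the attack distribution.

**Definition 1.** Let $\Psi^*$ be the infimum of $\Psi$ over all policies. Let $\Psi_K^*$ be the infimum over policies that use at most $K$ distinct nonzero powers, which may depend on the instance. Taking the supremum of $\Psi_K^*/\Psi^*$ over instances with $0<\Psi^*<\infty$ defines

- $\Gamma_K(T)$ for Problem 1,
- $\hat\Gamma_K(\gamma)$ for Problem 2,
- $\hat\Gamma^\circ_K(\gamma)$ for Problem 2 restricted to $X_0\preceq W$.

Rescaling the cost, we assume $\lambda p_{\max}=1$. Define the *amplitude* $y_k=\sqrt{p_k/p_{\max}}\in[0,1]$, so that $\lambda p_k=y_k^2$. From now on, levels are expressed as amplitudes.

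The function $-\ln(2Q_f(s))/s$ extends to a positive continuous function on $[0,\infty)$. Hence there are channel constants $0<b_1\le1\le b_2$ with
$$e^{-b_2y_k}\le q(p_k,a_k)\le e^{-b_1y_k}.\tag{1}$$
In particular, the delivery probability is at most $b_2y_k$.

### C. Auxiliary results

This subsection covers both problems. In Problem 1, set $\gamma=1$ and stop all time sums at $T-1$. Define
$$\Lambda_k=R+\gamma B^\top P_{k+1}B,\qquad L_k=\gamma\Lambda_k^{-1}B^\top P_{k+1}A,$$
$$\Sigma_k=L_k^\top\Lambda_kL_k,\qquad P_k=Q+\gamma A^\top P_{k+1}A-\Sigma_k.$$
We take $P_T=Q_T$ in Problem 1 and the stationary positive semidefinite solution in Problem 2. The standard completion of squares [12] gives
$$\Psi=\Psi_0+D+J,\qquad D=\sum_k\gamma^kd_k,\qquad J=\sum_k\gamma^k\mathbf E[y_k^2].\tag{2}$$
Here $d_k=\mathbf E\|u_k+L_kx_k\|^2_{\Lambda_k}$. The term $\Psi_0=\mathbf E\|x_0\|_{P_0}^2+\sum_k\gamma^{k+1}\operatorname{tr}(P_{k+1}W)\ge0$ does not depend on the policy. In Problem 2, detectability and $\Psi<\infty$ imply $\sum_k\gamma^k\mathbf E\|x_k\|^2<\infty$, so no boundary term remains.

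Put $w_{-1}=x_0-\bar x_0$. For $-1\le j<k$, let
$$\xi_{j,k}=\sum_{i=j}^{k-1}A^{k-1-i}w_i,\qquad v_{j,k}=\mathbf E\|\xi_{j,k}\|_{\Sigma_k}^2.$$
The quantity $v_{j,k}$ is nonincreasing in $j$. The first lemma limits what any controller can infer while no packet arrives.

**Lemma 1.** Let $\mathcal G$ be an event determined by the channel variables. Let $\mathcal F$ be the event that a delivery occurs in slots $j+1,\dots,k-1$. Every policy satisfies
$$\mathbf E\big[\|u_k+L_kx_k\|_{\Lambda_k}^2\mathbf 1_{\mathcal G}\big]\ge\frac{v_{j,k}}2\Big(\frac{\Pr(\mathcal G)}{12}-\Pr(\mathcal G\cap\mathcal F)\Big).$$

**Proof.** Run the policy with $\delta_{j+1},\dots,\delta_{k-1}$ forced to zero. In this run, $u_k+L_kx_k=L_k\xi_{j,k}+\zeta$, where $\zeta$ depends only on $(w_i)_{i<j}$ and the channel variables. These variables are independent of $\xi_{j,k}$.

Conditionally on them, $Y=\|L_k\xi_{j,k}+\zeta\|_{\Lambda_k}^2$ is the squared norm of a Gaussian vector. Its mean is at least $v_{j,k}$, and its second moment is at most three times its squared mean. The Paley–Zygmund inequality $\Pr(Y\ge\mathbf EY/2)\ge(\mathbf EY)^2/(4\mathbf EY^2)$, applied conditionally, gives
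$$\Pr(\mathcal G\cap\{Y\ge v_{j,k}/2\})\ge\Pr(\mathcal G)/12.$$
The forced run agrees with the actual run outside $\mathcal F$, which proves the claim. ∎

Call slot $m$ *open* if $U_m>q(p_{\max},a_m)$. Deliveries occur only in open slots, and full power always succeeds in them. Slots are closed independently, with probability $\bar q=\mathbf E[q(p_{\max},a_0)]\le e^{-b_1}$.

Let $\theta_k$ be the last open slot before $k$, and let $\tau_k$ be the last delivery slot before $k$. Each equals $-1$ if there is no such slot. For $-1\le j\le m$, define
$$V_{j,m}=\sum_{k>m}\gamma^k\Pr(\theta_k=m)\,v_{j,k}.$$

Given a policy, write $\bar y_i=(\mathbf E[y_i^2])^{1/2}$. Call the interval $(j,m]$ *quiet* if
$$\sum_{i=j+1}^m\bar y_i\le\epsilon:=\frac{1-e^{-b_1}}{24b_2}.$$
Let $j^*(m)$ be the least $j\in[-1,m]$ for which $(j,m]$ is quiet.

A scheduler is *blind* if $p_k$ depends only on $k$ and $\delta_{0:k-1}$. We always pair a blind scheduler with the linear controller
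$$u_k=-L_k\hat x_k,\qquad \hat x_{k+1}=A\big(\delta_kx_k+(1-\delta_k)\hat x_k\big)+Bu_k,\qquad\hat x_0=\bar x_0.\tag{3}$$

**Lemma 2.**

1. Every policy satisfies $\sum_{m\ge-1}V_{j^*(m),m}\le48D$.
2. Let $j(m)\in[-1,m]$ be deterministic. If a blind scheduler ensures $\tau_{m+1}\ge j(m)$ whenever slot $m$ is open, then its value of $D$ is at most $\sum_{m\ge-1}V_{j(m),m}$.

**Proof.** Apply Lemma 1 with $\mathcal G=\{\theta_k=m\}$ and $j=j^*(m)$. On $\mathcal G$, slots $m+1,\dots,k-1$ are closed. For $j<i\le m$, their being closed is independent of $\delta_i$, so
$$\Pr(\mathcal G\cap\{\delta_i=1\})\le b_2\bar y_i\,\bar q^{\,k-1-m}=\frac{b_2\bar y_i}{1-\bar q}\Pr(\mathcal G).$$
Thus $\Pr(\mathcal G\cap\mathcal F)\le\Pr(\mathcal G)/24$, and the bound of Lemma 1 is at least $v_{j,k}\Pr(\mathcal G)/48$. Multiplying by $\gamma^k$ and summing over $m$ and $k$ proves the first claim.

Under (3), $x_k-\hat x_k=\xi_{\tau_k,k}$. For a blind scheduler, $\tau_k$ is independent of all $w_i$. Therefore $d_k=\mathbf E[v_{\tau_k,k}]\le\mathbf E[v_{j(\theta_k),k}]$, which proves the second claim. ∎

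We next build blind schedulers that meet deadlines. A *ladder of length $n$* is a sequence of amplitudes $y^{(1)},y^{(2)},\dots$ that equals $1$ from its $n$th term on. When launched in slot $s$, it requests $y^{(i)}$ in slot $s+i-1$ and stops after the first delivery. If several ladders are active, the scheduler uses the largest request. If none is active, it uses zero power. By construction,
$$\tau_{m+1}\ge s\quad\text{for every open slot }m\ge s+n-1.\tag{4}$$
Suppose ladders of length at most $n$ are launched back to back, tiling the slots before some $T'\le\infty$. Any $2n$ consecutive slots in this range contain a whole tile, so
$$\tau_k\ge\min\{\theta_k,T'\}-2n.\tag{5}$$

By (1), a ladder launched in slot $s$ adds at most $\gamma^s\mathcal E$ to $J$, whatever other ladders are active. Here
$$\mathcal E=\sum_{i\ge1}(y^{(i)})^2\exp\Big(-b_1\sum_{l<i}y^{(l)}\Big)$$
is its *energy*. Suppose the ladder holds $\ell_1$ for $t_1$ slots, then $\ell_2$ for $t_2$ slots, and so on. Since $\ell^2/(1-e^{-b_1\ell})\le C\ell$ on $(0,1]$,
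$$\mathcal E\le C\Big(\ell_1+\sum_{i\ge1}\ell_{i+1}e^{-b_1\ell_it_i}\Big).\tag{6}$$

**Lemma 3.** For all $n,K\ge1$, there is a ladder of length $n$ with at most $K$ levels and $\mathcal E\le C\ln_{K-1}(n)/n$. In particular, $\mathcal E\le C/n$ is achievable when the number of levels is unrestricted.

**Proof.** Let $\kappa=\min\{K-1,\ln^*n\}$ and $g_i=\ln_in$, so that $g_\kappa=\ln_{K-1}n$. If $\kappa=0$, use amplitude $1$ throughout.

Otherwise, note that $g_{i-1}\le e^{g_i}$ for all $i\ge1$. For $1\le i<\kappa$, we have $g_{i-1}=e^{g_i}\ge eg_i$, and hence $\sum_{i<\kappa}1/g_i<2$. With $\beta=12/b_1$, use the following stages in order:

- stage $\kappa$: amplitude $\beta g_\kappa/n$ for $\lfloor n/2\rfloor$ slots;
- stages $i=\kappa-1,\dots,1$: amplitude $\beta g_i^2/n$ for $\lfloor n/(4g_i)\rfloor$ slots;
- stage $0$: amplitude $1$, which is at most $\beta g_0^2/n$, from then on.

If a prescribed amplitude exceeds $1$, switch permanently to $1$ at that stage. Fewer than $n$ slots precede the final stage.

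Each completed stage $i$, with amplitude $\ell$ and duration $t$, has $b_1\ell t\ge3g_i-1$. The stage after it therefore contributes at most $Cg_{i-1}^2e^{-3g_i}/n\le C/(ng_{i-1})$ to (6). Summing gives $\mathcal E\le Cg_\kappa/n$. ∎

The lower bounds use the constants
$$\rho=e^{b_1/4},\qquad y_\star=b_1/(8b_2).$$
All our examples have $A=\rho I$. Since $\rho^2\bar q\le e^{-b_1/2}$, they satisfy the stability condition in Assumption 2 of [1], and
$$\mathbf E[\rho^{2(k-\theta_k)}]\le\sum_{s\ge1}\rho^{2s}\bar q^{\,s-1}\le C.\tag{7}$$

Call the slots $j+1,\dots,k-1$ a *critical window of size $n$* if $k-1-j=4n$ and $v_{j,k}\ge c\rho^{2n}$. The *cost* of this window is $S=d_k+\sum_{j<i<k}\mathbf E[y_i^2]$.

**Lemma 4.** Consider any policy and a critical window of size $n$.

1. If the policy uses no amplitude in $(y,z)$, where $0\le y<z\le1$, then $S\ge cze^{-4b_2ny}$.
2. If the policy uses no amplitude above $y_\star$, then $S\ge c$.

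**Proof.** Let $\mathcal G=\{U_i\le e^{-b_2y}\text{ for all }j<i<k\}$, which has probability $e^{-4b_2ny}$. On $\mathcal G$, every transmission in the window with amplitude at most $y$ fails. Hence
$$\Pr(\mathcal G\cap\mathcal F)\le\sum_{j<i<k}b_2\mathbf E[y_i\mathbf 1\{y_i\ge z\}]\le\frac{b_2}z\sum_{j<i<k}\mathbf E[y_i^2].$$
Lemma 1 now yields
$$\frac{2d_k}{v_{j,k}}+\frac{b_2}z\sum_{j<i<k}\mathbf E[y_i^2]\ge\frac{e^{-4b_2ny}}{12}.$$
The left side is at most $CS/z$, which proves the first claim. For the second, take $y=y_\star$. Then $\mathcal G\cap\mathcal F$ is empty and $\Pr(\mathcal G)=\rho^{-2n}$, so $d_k\ge c$. ∎

## III. Finite-horizon case

This section treats Problem 1. We first convert an arbitrary policy into a $K$-level policy. We then construct a plant on which the resulting loss is unavoidable.

### A. Upper bound

**Theorem 1.** For all $T,K\ge1$,
$$\Gamma_K(T)\le CT^{1/(2K-1)}.$$
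The bound is achieved by blind schedulers with the controller (3).

**Proof.** Fix a policy with finite values $D,J$. We construct a blind scheduler with values $D',J'$.

*Step 1: deadlines.* Scan the slots in order, and end a block as soon as its sum of $\bar y_k$ reaches $\epsilon/2$. Let the $N$ completed blocks end at $m_1<\dots<m_N$, and put $m_{N+1}=T$. Let $[s_i,m_i]$ be the shortest final segment of block $i$ whose sum is at least $\epsilon/2$. In slot $s_i$, launch a ladder of length $n_i=m_i-s_i+1$.

For $m<m_1$, we have $j^*(m)=-1$. For $m_i\le m<m_{i+1}$, the sums over $(s_i,m_i]$ and $(m_i,m]$ are both below $\epsilon/2$, so $j^*(m)\le s_i$. By (4) and Lemma 2,
$$D'\le48D.$$
If $N=0$, then $J'=0$ and we are done. Otherwise let $\nu=\sum_i1/n_i\ge1/T$. The Cauchy–Schwarz inequality gives
$$\nu\le4J/\epsilon^2,\qquad N\le\sqrt{T\nu}.$$

*Step 2: levels.* Set $r=\max\{2,T^{1/(2K-1)}\}$ and $\eta=\min\{1,\sqrt{r\nu}\}$. Choose
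$$\ell_i=\eta r^{i-K}\quad(1\le i<K),\qquad\ell_K=1.$$
If $K=1$, then $\eta=1$. Thus $\ell_1=\eta r^{1-K}$ in all cases, and
$$N\ell_1\le\eta r^{1-K}\sqrt{T\nu}\le\eta\sqrt{r\nu}\le r\nu.\tag{8}$$
Consecutive levels have ratio $r$, except for the top pair when $\eta<1$. In that case, every required length $n$ satisfies $n\ge1/\nu>r$, so
$$(n\ell_{K-1})^2=n^2\nu/r\ge n/r>1.\tag{9}$$

*Step 3: ladders.* For a required length $n$, start at the lowest level $\ell_s\ge1/n$. By the level ratios and (9), $\ell_s\le\ell_1+r/n$. Hold each $\ell_i$ with $s\le i<K$ for $t_i=\lfloor\frac14\sqrt{n/\ell_i}\rfloor$ slots. These durations sum to at most $\frac n4\sum_{i\ge0}2^{-i/2}<n$.

Since $\ell_it_i\ge\frac14\sqrt{n\ell_i}-1$, we have $e^{-b_1\ell_it_i}\le C(n\ell_i)^{-2}$. Hence (6) gives
$$\mathcal E\le C\Big(\ell_s+\sum_{i=s}^{K-1}\frac{\ell_{i+1}}{(n\ell_i)^2}\Big).$$
A term with $\ell_{i+1}=r\ell_i$ equals $(r/n)/(n\ell_i)$, and these terms sum to at most $2r/n$. The exceptional top term is at most $r/n$ by (9). Therefore $\mathcal E\le C(\ell_1+r/n)$.

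Summing over the ladders and using (8) gives $J'\le Cr\nu\le CrJ$. The theorem follows from (2). ∎

### B. Lower bound

**Theorem 2.** For all $T,K\ge1$,
$$\Gamma_K(T)\ge c\max\Big\{\frac{T^{1/(2K-1)}}K,\ T^{1/(4K-1)}\Big\}.$$

**Proof.** We show that every integer $M\ge K$ gives
$$\Gamma_K(T)\ge c\,\frac{M-K+1}M\,T^{1/(2M-1)}.\tag{10}$$
The choices $M=K$ and $M=2K$ then prove the theorem.

Let $r=\lfloor(T/8)^{1/(2M-1)}\rfloor$. If $r<2$, then $T^{1/(2M-1)}<16$ and (10) is trivial. Otherwise $r\ge T^{1/(2M-1)}/16$.

*Step 1: the plant.* For $1\le i\le M$, put $n_i=r^i$ and $T_i=4\sum_{l=1}^ir^{2l-1}$, with $T_0=0$. Then $T_M<T$. Take the plant of order $M$ with $\bar x_0=0$ and
$$A=\rho I,\quad B=R=I,\quad Q=Q_T=\operatorname{diag}(\rho^{-2(T-T_i)}),\quad X_0=W=\operatorname{diag}(\rho^{-6n_i}).$$
In coordinate $i$, the Riccati recursion reads
$$P_k=Q_{ii}+\frac{\rho^2P_{k+1}}{1+P_{k+1}},\qquad\Sigma_k=\frac{\rho^2P_{k+1}^2}{1+P_{k+1}}.$$
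From $P_k\le Q_{ii}+\rho^2\min\{1,P_{k+1}\}$, we obtain $P_k\le C\rho^{-2(k-T_i)_+}$. From $1/P_k\le\rho^{-2}(1+1/P_{k+1})$, we obtain $1/P_k\le C+\rho^{2(k-T_i)}$. Consequently,
$$(\Sigma_k)_{ii}\le C\rho^{-4(k-T_i)_+}\ \text{ for all }k,\qquad(\Sigma_k)_{ii}\ge c\ \text{ for }k\le T_i.\tag{11}$$
Call the slots $T_{i-1},\dots,T_i-1$ *phase $i$*.

*Step 2: continuous power.* Tile phase $i$ with $4r^{i-1}$ ladders of length $n_i$, each with energy at most $C/n_i$ by Lemma 3. Each phase adds at most $C/r$ to $J$. By (5), for every $i$,
$$k-\tau_k\le(k-\theta_k)+(k-T_i)_++2n_i.$$
Given $\tau_k$, the error variance in coordinate $i$ is at most $C\rho^{2(k-\tau_k)-6n_i}$. By (7) and (11), this coordinate adds at most $C\rho^{-2n_i-2(k-T_i)_+}$ to $d_k$. Its total contribution to $\Psi_0+D$ is therefore at most
$$CT_i\rho^{-2n_i}\le Cn_i^2\rho^{-2n_i}\le C/r.$$
Hence $0<\Psi^*\le CM/r$.

*Step 3: $K$ levels.* Split phase $i$ into $r^{i-1}$ windows of $4n_i$ slots. By (11), each has $v_{j,k}\ge c\rho^{8n_i-6n_i}$, so it is critical of size $n_i$. The costs of distinct windows involve distinct terms of (2).

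If no level exceeds $y_\star$, Lemma 4 gives $\Psi\ge cM$. Otherwise, at least $M-K+1$ of the disjoint intervals
$$(y_\star r^{-i},\ y_\star r^{1-i}),\qquad1\le i\le M,$$
contain no level. For each such $i$, Lemma 4 shows that every window of phase $i$ costs at least $cr^{1-i}$. The whole phase therefore costs at least $c$.

In both cases $\Psi_K^*\ge c(M-K+1)$, which proves (10). ∎

**Remark 1.** Theorems 1 and 2 give $\Gamma_K(T)=\Theta(T^{1/(2K-1)})$ for fixed $K$. One, two and three levels thus lose factors of order $T$, $T^{1/3}$ and $T^{1/5}$. For any sufficiently large constant $G$, the least $K$ with $\Gamma_K(T)\le G$ is $\Theta(\log T)$.

## IV. Infinite-horizon case

This section treats Problem 2. Let $H=1/(1-\gamma)\ge2$ and $h=\lfloor H\rfloor$, and note that $\gamma^H\ge1/4$.

The plant in Theorem 2 uses the Riccati transient to impose different deadlines at different times. With stationary weights, two deadlines suffice: one for the initial uncertainty and one for the process noise.

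**Theorem 3.** For all $\gamma\in[1/2,1)$ and $K\ge1$,
$$\hat\Gamma_K^\circ(\gamma)\le C\ln_{K-1}H,\qquad\hat\Gamma_K(\gamma)\le C\ln_{\lfloor(K-1)/2\rfloor}H.$$
Both bounds are achieved by blind schedulers with the controller (3).

**Proof.** Fix a policy with finite values $D,J$. We may assume $J>0$, since otherwise it uses no power. By time invariance, there is a nondecreasing function $\Phi$ with
$$V_{j,m}=\gamma^m\Phi(m-j)\qquad(0\le j\le m).$$
If $X_0\preceq W$, then also $V_{-1,m}\le\gamma^m\Phi(m+1)$ for $m\ge0$.

*Step 1: the deadline.* Define $\varphi(t)=\gamma^tH/\min\{t,H\}^2$, with $\varphi(0)=\infty$. This function decreases to zero. Let $t\ge0$ be the largest integer with $\varphi(t)\ge16J/\epsilon^2$.

We claim that $(j,j+t]$ is quiet for at least half of the indices $0\le j<h$. This is trivial for $t=0$. For $t\ge1$, put $J_j=\sum_{i=j+1}^{j+t}\gamma^i\bar y_i^2$. Since $\sum_{j<h}J_j\le\min\{t,H\}J$, at least half of the indices satisfy $J_j\le4\min\{t,H\}J/H$. For these, Cauchy–Schwarz gives
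$$\Big(\sum_{i=j+1}^{j+t}\bar y_i\Big)^2\le J_j\gamma^{-j-t}\min\{t,H\}\le\frac{16J}{\varphi(t)}\le\epsilon^2,$$
which proves the claim.

Each such index has $V_{j^*(j+t),\,j+t}\ge\gamma^t\Phi(t)/4$. Lemma 2 therefore yields
$$H\gamma^t\Phi(t)\le CD.\tag{12}$$
If $t>H$, then $(-1,t-1]$ is also quiet, because $(\sum_{i<t}\bar y_i)^2\le JH\gamma^{-t}=J/\varphi(t)$.

*Step 2: periodic ladders.* Let $n=\min\{\lceil(t+1)/2\rceil,h\}$ and $N=t+2-n$. Launch the $K$-level ladder of length $n$ from Lemma 3 in the slots $t+1-n+iN$, $i\ge0$. By (4),
$$\tau_{m+1}\ge m-t\quad\text{for every open slot }m\ge t.$$
Both $n$ and $N$ are at least $\frac12\min\{t+1,H\}$, and $1-\gamma^N\ge1-e^{-N/H}$. The discounted energy of these ladders is thus at most
$$\frac{\gamma^{t+1-n}}{1-\gamma^N}\cdot\frac{C\ln_{K-1}H}n\le C\varphi(t+1)\ln_{K-1}H\le CJ\ln_{K-1}H.$$
The last inequality uses the maximality of $t$.

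We bound the regulation cost by the second part of Lemma 2, with $j(m)=m-t$ for $m\ge t$. These terms sum to $H\gamma^t\Phi(t)$, which is at most $CD$ by (12).

*Step 3: the terms with $m<t$.* Whenever $(-1,m]$ is quiet, take $j(m)=-1=j^*(m)$. These terms, which include $m=-1$, sum to at most $48D$.

Suppose that other terms remain, and let $m_1<t$ be the first of them. Step 1 then gives $t\le H$, so $t\Phi(t)\le CD$ by (12). It suffices to bound each remaining term by $\Phi(t)$.

If $X_0\preceq W$, take $j(m)=-1$ and use $V_{-1,m}\le\Phi(t)$. By (2), this proves the first bound.

For arbitrary $X_0$, launch one more $K$-level ladder in slot $0$, of length $m_1+1\le H$. Since $(-1,m_1]$ is not quiet,
$$\epsilon^2<\Big(\sum_{i=0}^{m_1}\bar y_i\Big)^2\le4(m_1+1)J.$$
By Lemma 3, the extra energy is at most $CJ\ln_{K-1}H$. For $m_1\le m<t$, we may now take $j(m)=0$, and $V_{0,m}\le\Phi(t)$.

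The two ladders share the level $1$, so at most $2K-1$ levels are used. Hence $\hat\Gamma_{2K}\le\hat\Gamma_{2K-1}\le C\ln_{K-1}H$, which is the second bound. ∎

For the converse, Lemma 4 shows that each level of a good scheduler, suitably scaled, is at most exponential in the level below it. The next lemma counts the levels in such a chain.

**Lemma 5.** Let $G,n\ge1$ and $s\ge0$. Suppose that nonnegative numbers $Y_0,\dots,Y_{s+1}$ satisfy
$$Y_0\le1,\qquad Y_{i+1}\le CGe^{4b_2Y_i}\quad(0\le i\le s),\qquad Y_{s+1}\ge y_\star n.$$
Then $G\ge c\ln_sn$.

**Proof.** Put $b=4b_2$ and $G'=\max\{C,1\}e^bG$, so that $Y_1\le G'$. Let $Z_i=2b\max\{Y_i,G'\}\ge1$. Using $2x\le e^x$, we obtain
$$Z_{i+1}\le2bG'e^{bY_i}\le e^{bG'+bY_i}\le e^{Z_i}.$$
Therefore $2bG'=Z_1\ge\ln_sZ_{s+1}\ge y_\star\ln_sn$. ∎

**Theorem 4.** For all $\gamma\in[1/2,1)$,
$$\hat\Gamma_K^\circ(\gamma)\ge c\ln_{K-1}H\quad(K\ge1),\qquad\hat\Gamma_K(\gamma)\ge c\ln_{\lfloor(K-1)/2\rfloor}H\quad(K\ge3).$$
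Both bounds already hold for scalar plants.

**Proof.** Consider the plant
$$A=\rho,\quad B=Q=R=1,\quad\bar x_0=0,\quad X_0=\rho^{-6n_0},\quad W=\rho^{-6n_1}.\tag{13}$$
For the first bound, take $n_0=n_1=h$. For the second, take $n_0=\lfloor H^{1/3}\rfloor$ and $n_1=n_0^2$. In both cases, $n_0\le n_1\le H\le8n_1^2/n_0$. The Riccati solution satisfies $1\le P\le1+\rho^2$, so $\Sigma=\gamma^2\rho^2P^2/(1+\gamma P)$ lies in $[c,C]$.

*Step 1: continuous power.* Launch one ladder of length $n_0$ in slot $0$, and tile all slots with ladders of length $n_1$. Lemma 3 gives $J\le C/n_0+CH/n_1^2$.

By (5) and (7), the process noise adds at most $CH\rho^{-2n_1}$ to $D$. By (4), $\Pr(\tau_k=-1)\le\bar q^{\,(k-n_0)_+}$, so the initial state adds at most
$$C\sum_k\rho^{2k-6n_0}\bar q^{\,(k-n_0)_+}\le C\rho^{-4n_0}.$$
Finally, $0<\Psi_0\le C(X_0+HW)$. Altogether,
$$0<\Psi^*\le C/n_0.\tag{14}$$

*Step 2: the first bound.* Take a policy of finite cost with levels $\ell_1<\dots<\ell_{K'}$, where $K'\le K$, and put $\ell_0=0$. Let $G=\max\{1,n_0\Psi\}$. By (14), $\Psi/\Psi^*\ge cG$.

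All windows used below end by time $5H$, so discounting changes their costs by at most a constant factor. The first $4n_0$ slots form a critical window of size $n_0$. If no level exceeds $y_\star$, Lemma 4 gives $G\ge cn_0$, which implies both bounds. We may therefore assume $\ell_{K'}>y_\star$.

Applying Lemma 4 to each gap between consecutive levels gives
$$n_0\ell_{i+1}\le CGe^{4b_2n_0\ell_i}\qquad(0\le i<K').\tag{15}$$
Lemma 5 with $Y_i=n_0\ell_i$ yields $G\ge c\ln_{K'-1}n_0\ge c\ln_{K-1}n_0$. For $n_0=h$, this proves the first bound.

*Step 3: the second bound.* Now let $n_1=n_0^2$. The slots $1,\dots,4n_0^3$ split into $n_0$ critical windows of size $n_1$. Their costs sum to at most $CG/n_0$, so Lemma 4 also gives
$$n_1\ell_{i+1}\le CGe^{4b_2n_1\ell_i}\qquad(0\le i<K').\tag{16}$$
Let $s<K'$ be the number of nonzero levels that are at most $y_\star/n_0$. We apply Lemma 5 twice.

- With $Y_i=n_1\ell_i$ and (16), we have $Y_{s+1}>y_\star n_0$. Hence $G\ge c\ln_sn_0$.
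- With $Y_i=n_0\ell_{s+i}$ and (15), we have $Y_0\le1$ and $Y_{K'-s}>y_\star n_0$. Hence $G\ge c\ln_{K'-s-1}n_0$.

One of $s$ and $K'-s-1$ is at most $\kappa=\lfloor(K-1)/2\rfloor$, so $G\ge c\ln_\kappa n_0$. Since $\kappa\ge1$ and $\ln_1H\le C\ln_1n_0$, we conclude that $G\ge c\ln_\kappa H$. ∎

**Remark 2.** The constants in Theorems 3 and 4 do not depend on $K$. For any sufficiently large constant target ratio, the worst-case number of levels needed is therefore $\ln^*H+O(1)$ when $X_0\preceq W$. For arbitrary $X_0$, it is $2\ln^*H+O(1)$.

**Remark 3.** No separation principle has been assumed. The lower bounds allow the controller to infer information from missing packets. Since all constructed policies use (3), Theorems 1–4 also hold when the controller is fixed to (3), as in the dynamic programs of [1].

## V. Example

We now examine the two tractable designs of [1]. In stationary form, the greedy scheduler uses the controller (3) and chooses $p_k\in[0,p_{\max}]$ to minimize
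$$\lambda p_k+\gamma q(p_k,a_k)\|Ae_k\|_\Sigma^2,\qquad e_k=x_k-\hat x_k.$$
The upper bound in [1, Theorem 2] holds the dropout probability at an optimized constant $\tilde q$. It equals
$$\frac{\gamma\operatorname{tr}(PW+\tilde\Theta W)+\lambda\tilde p}{1-\gamma}+\operatorname{tr}(\tilde\Theta X_0),\qquad\tilde\Theta=\sum_{k\ge0}(\gamma\tilde q)^k(A^k)^\top\Sigma A^k,\tag{17}$$
where $\tilde p$ is the mean power needed to achieve $\tilde q$.

**Proposition 1.** Let $1/\rho\le\gamma<1$, and consider the plant (13) with $n_0=n_1=h$. For every attack distribution on $[0,a_{\max}]$, the following bounds hold.

| Quantity | Bound |
|---|---|
| Optimal cost with continuous power | at most $C/H$ |
| Optimal cost with two levels and a blind scheduler | at most $C(\ln_1H)/H$ |
| Cost of the greedy scheduler | at least $c$ |
| The upper bound (17) | at least $cH$ |

**Proof.** The first two rows follow from (14) and Theorem 3.

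For the third row, compare the greedy choice with zero power. This gives $y_k^2\le\gamma b_2y_k\rho^2\Sigma e_k^2$, and hence $y_k\le Ce_k^2$. Until the first delivery, $e_k=\xi_{-1,k}$, and $\mathbf E[\xi_{-1,k}^2]\le C\rho^{2k-6h}$. The probability of a delivery before slot $k$ is thus at most $C\rho^{2k-6h}$.

Choose $k=(3h-k_0)_+$, where the integer $k_0$ is a channel constant large enough that this probability is at most $1/24$. Lemma 1, with $j=-1$ and $\mathcal G$ the sure event, gives $d_k\ge v_{-1,k}/48\ge c$. Since $\gamma^k\ge4^{-3}$, the cost is at least $c$.

For the last row, (17) is finite only if $\gamma\tilde q\rho^2<1$. This forces $\tilde q<1/\rho$, and therefore $\lambda\tilde p\ge c$. ∎

On this plant, a two-level scheduler that observes neither the state nor the attack energy beats the greedy scheduler by a factor of order at least $H/\ln H$.

## VI. Conclusion

This paper has determined the worst-case advantage of continuous over finite-level power scheduling in the DoS model of [1], for a fixed channel. A constant cost ratio takes $\Theta(\log T)$ levels over an undiscounted horizon $T$. Over a discounted infinite horizon, it takes only $\Theta(\ln^*\frac1{1-\gamma})$ levels as $\gamma\to1$.

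The results have three limitations. First, the constants depend on the channel and have not been optimized, and the finite-horizon bounds differ by up to a factor $K$ when $K$ grows with $T$. Second, the upper bounds are existence results, since the deadlines are derived from the power usage of a given policy. Third, the analysis relies on (1), under which the delivery probability grows like $\sqrt p$ at low power. Other packet-loss laws, and the dependence on $a_{\max}$, are left for future work.
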